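# Stability of Two-Timescale Markovian Stochastic Approximations with Unequal Growth: Clipping and Adam Reverse the Timescales

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability test for two-timescale stochastic approximation (SA) has two steps: check the fast dynamics with the slow parameter frozen, then check the slow dynamics with the fast parameter at equilibrium. Its proofs need both updates to grow linearly, which excludes the Huber loss, gradient clipping and Adam. We show that the test is wrong for such algorithms, and we find its replacement. When the fast update is bounded and the slow update is linear, the timescales change order at a radius equal to the ratio of the step sizes. Stability then depends on three systems: the usual nested system, the nested system in the reverse order, and a system with no timescale separation. We prove that stability of these three is sufficient under Markovian noise, without projection or Lipschitz continuity. Under the usual regularity of the frozen equilibria, it is also necessary for robust stability. As an application, we give an on-policy problem on which linear temporal difference learning is stable with the Huber loss, is stable with a target network, and diverges with positive probability when both are used. A second example does the same for Adam. Clipping the target update restores the classical test.

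## 1 Introduction

Two-timescale SA (Borkar, 1997) updates a fast parameter $x_n$ with step size $\alpha_n$ and a slow parameter $y_n$ with step size $\beta_n=o(\alpha_n)$. It is the standard model for gradient temporal difference (TD) methods, actor-critic methods and target networks in reinforcement learning (RL). Its convergence theory requires stability, meaning that the iterates are almost surely bounded.

The main tool for proving stability is the ODE at infinity of Borkar & Meyn (2000). Lakshminarayanan & Bhatnagar (2017) extended it to two timescales, and Liu et al. (2025) to Markovian noise. Mahadevan et al. (2026) obtained both extensions together by rescaling with a running maximum. They list TD with target networks among the algorithms to be examined next.

These results need a fast update that grows linearly in the parameters. In practice the fast update is often bounded. DQN clips the TD error (Mnih et al., 2015). DDPG trains its main network with Adam, while its target network follows a linear averaging rule (Lillicrap et al., 2016). For a bounded update the usual fast ODE at infinity is $\dot x=0$, so the theorems do not apply.

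The obstacle is not technical. At distance $r$ from the origin, a clipped fast parameter moves by about $\alpha_n$ per step and a linear slow parameter by about $\beta_n r$. Beyond $r=\alpha_n/\beta_n$, the slow parameter is the faster one.

**Table 1.** Stability criteria based on dynamics at infinity.

| | Two timescales | Markovian noise | Clipping and Adam | Matching necessity |
|---|:-:|:-:|:-:|:-:|
| Borkar & Meyn (2000) | | | | |
| Lakshminarayanan & Bhatnagar (2017) | ✓ | | | |
| Liu et al. (2025) | | ✓ | | |
| Mahadevan et al. (2026) | ✓ | ✓ | | |
| This work | ✓ | ✓ | ✓ | ✓ |

We make three contributions.

1. We give an exact criterion for robust stability when the two updates grow with arbitrary degrees in $[0,1]$, outside one critical case (Theorem 3.4).
2. We show that the criterion implies almost sure stability under Markovian noise (Theorem 3.5). We also identify a mode of divergence in which the iterates follow the radius where the timescales change order (Theorem 3.6).
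3. We show that, for a learner with bounded updates, a target network cannot enlarge the class of robustly stable problems (Corollary 7.1). It can turn a stable learner into a divergent one, even on-policy (Theorems 7.3 and 7.4).

### 1.1 Technical Innovation

Earlier proofs fix the order of the timescales and follow the rescaled iterates forward in time. Here the order depends on the sample path. We keep the running-max rescaling of Mahadevan et al. (2026), but look *backward* from a time at which the running max increases. The whole rescaled past then lies in the unit ball, so its limit is a nonzero trajectory that is bounded for all negative times. The ratio of the two effective speeds at that moment has a limit in $[0,\infty]$, and this limit determines which system the trajectory solves (Lemma 4.1). The running max also bounds every gradient in the memory of Adam, so Adam is covered with constant momentum parameters.

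## 2 Background

We study
$$x_{n+1}=x_n+\alpha_nU_n,\qquad y_{n+1}=y_n+\beta_nV_n, \tag{1}$$
where $z_n=(x_n,y_n)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. The updates are driven by a Markov chain $\{W_n\}$. Typically $U_n=H(z_n,W_{n+1})$, but dependence on the past is allowed. Taking $d_2=0$ gives single-timescale SA. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and
$$\|z\|=\max\{|x|,|y|\},\qquad r_n=\max\{1,\|z_0\|,\dots,\|z_n\|\}.$$
The notation $s_n\asymp t_n$ means that $s_n/t_n$ eventually stays between two positive constants.

Clipping becomes a sign function at infinity, so the limiting dynamics are set-valued. A *field of degree* $p$ is a locally bounded set-valued map $h$ with closed graph and nonempty compact convex values, such that $0\in h(0)$ and $h(cz)=c^ph(z)$ for $c>0$. Its enlargement is
$$h^\varepsilon(z)=\bigcup_{\|z'-z\|\le\varepsilon}\big(h(z')+\varepsilon\mathbb B\big).$$
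At infinity, $U_n$ and $V_n$ will be described by fields $h$ and $g$ of degrees $p,q\in[0,1]$.

At radius $r$, the relative speeds of $x$ and $y$ are $\alpha_nr^{p-1}$ and $\beta_nr^{q-1}$. If $q>p$, they agree at the *crossover radius* $D_n$, with common value $\tau_n$:
$$D_n=(\alpha_n/\beta_n)^{1/(q-p)},\qquad \tau_n=\alpha_nD_n^{p-1}=\beta_nD_n^{q-1}.$$
For $\alpha_n\asymp n^{-a}$ and $\beta_n\asymp n^{-b}$ with $a<b<1$, direct calculation gives
$$n\tau_n\asymp n^{\Delta/(q-p)},\qquad \Delta:=(1-p)(1-b)-(1-q)(1-a). \tag{2}$$
Note that $\Delta>0$ forces $q>p$. If $p<1=q$, then $\Delta>0$ for all such step sizes.

Call a differential inclusion *Liouville* if its only bounded solution on $(-\infty,0]$ is zero. An ODE whose origin is globally asymptotically stable is Liouville. Let $\Lambda(y)$ be the set of values $x(0)$ of the bounded solutions of $\dot x\in h(x,y)$ on $(-\infty,0]$, with $y$ frozen. Define $M(x)$ in the same way from $\dot y\in g(x,y)$, with $x$ frozen. Our three conditions are as follows.

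- **(N) Nominal order.** $\Lambda(0)=\{0\}$, and $\dot y\in\overline{\mathrm{co}}\,g(\Lambda(y),y)$ is Liouville.
- **(R) Reversed order.** $M(0)=\{0\}$, and $\dot x\in\overline{\mathrm{co}}\,h(x,M(x))$ is Liouville.
- **(J) Joint system.** The inclusion $\dot x\in h(x,y)$, $\dot y\in g(x,y)$ is Liouville.

Condition (N) is the classical test. Under the assumptions of Mahadevan et al. (2026), $\Lambda(y)$ is the equilibrium of their fast ODE at infinity, and (N) holds. None of the three conditions involves the step sizes.

## 3 Main Results

This section states the assumptions and the general theorems. Section 4 proves sufficiency of the criterion, and Section 5 proves necessity. Section 6 transfers the results to the stochastic iterates. Section 7 treats RL.

### 3.1 Assumptions

The following two assumptions are in force throughout.

**Assumption 3.1 (Step Sizes).** $\alpha_n=c_\alpha(n+1)^{-a}$ and $\beta_n=c_\beta(n+1)^{-b}$, with $c_\alpha,c_\beta>0$ and $\frac12<a<b<1$.

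An *averaging sequence* with mean $\bar\xi$ is a real sequence $\xi_n=f(W_{n-k+1},\dots,W_{n+1})$, for some fixed $k$ and $f$, such that
$$\alpha_n\sum_{i=k}^{n}(\xi_i-\bar\xi)\to0\quad\text{a.s.}$$
This is the noise condition of Liu et al. (2025) and Mahadevan et al. (2026). For a finite irreducible chain it holds for every $f$, by the law of the iterated logarithm.

**Assumption 3.2 (Behavior at Infinity).** There is a field $h$ of degree $p\in[0,1]$ with the following properties, where the sequences and constants do not depend on $z_0$.

1. $|U_n|\le L_nr_n^p$ for an averaging sequence $L_n\ge 0$.
2. Let $\|\zeta\|\le1$, $|\nu|=1$ and $\eta>0$. There are an integer $k$ and an averaging sequence $\xi_n$ with mean at most $\max_{u\in h(\zeta)}\langle\nu,u\rangle+\eta$, such that $\langle\nu,U_n\rangle\le r^p\xi_n$ whenever
$$n\ge k,\qquad r\ge\max\{k,r_n/2\},\qquad \max_{n-k\le i\le n}\|z_i/r-\zeta\|\le1/k.$$

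The same holds for $V_n$, with a field $g$ of degree $q\in[0,1]$.

Part 2 says that, while the iterates stay near $r\zeta$, the average of $U_n/r^p$ is close to $h(\zeta)$. It remains true if $h$ is enlarged. Appendix B verifies the assumption for updates $H(z_n,W_{n+1})$ and for Adam, and gives formulas for $h$.

### 3.2 Results

The fields describe (1) only up to small relative errors. The notion of stability that they can decide is therefore the following one.

**Definition 3.3 (Robust Stability).** An *$\varepsilon$-path* consists of finitely or infinitely many integers $1/\varepsilon\le n_0<n_1<\cdots$, points $z^j=(x^j,y^j)$, and radii
$$\rho_0\ge\max\{1,\|z^0\|\},\qquad\rho_{j+1}=\max\{\rho_j,\|z^{j+1}\|\}.$$
Let $A_j$ and $B_j$ be the sums of $\alpha_n$ and $\beta_n$ over $n_j\le n<n_{j+1}$. We require $A_j\le\varepsilon$ and
$$x^{j+1}-x^j\in A_j\rho_j^p\,h^\varepsilon(z^j/\rho_j),\qquad y^{j+1}-y^j\in B_j\rho_j^q\,g^\varepsilon(z^j/\rho_j).$$
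The pair $(h,g)$ is *robustly stable* if there are $\varepsilon>0$ and $K$ such that $\rho_j\le K\rho_0$ along every $\varepsilon$-path.

**Theorem 3.4 (Exact Criterion).**

(a) If $q\le p$ or $\Delta<0$, then (N) implies robust stability.

(b) If $\Delta>0$, then (N), (R) and (J) together imply robust stability.

(c) Conversely, robust stability implies $\Lambda(0)=\{0\}$, and implies (N) when $\Lambda$ is a single-valued Lipschitz map. If $\Delta>0$, it also implies (J) and $M(0)=\{0\}$, and implies (R) when $M$ is a single-valued Lipschitz map.

Thus, for a clipped fast update and a linear slow update, the criterion is the same for all $a,b,c_\alpha,c_\beta$. Separating the step sizes further does not help.

**Theorem 3.5 (Almost Sure Stability).** If $(h,g)$ is robustly stable, then $\sup_n\|z_n\|<\infty$ a.s. If $\Delta>0$ and only (N) and (R) are assumed, then almost surely
$$\text{either}\quad\sup_n\|z_n\|<\infty\quad\text{or}\quad r_n\asymp D_n.$$

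The second alternative does occur. Call a closed set $\mathcal K$ a *trap* if every solution of the joint system that starts in $\mathcal K$ lies in the interior of $\mathcal K$ at some time $t\ge1$, and is nonzero on $[0,t]$.

**Theorem 3.6 (Divergence along the Crossover Radius).** Let $\Delta>0$, let (R) hold, let $\mathcal K$ be a trap, and let $C_0\ge1$. There are events $E_N$, defined for infinitely many $N$, with $\mathbb P(E_N)\to1$ and the following property. On
$$E_N\cap\{z_N\in D_N\mathcal K,\ r_N\le C_0D_N\},$$
we have $\|z_n\|\asymp D_n$. The event $E_N$ is determined by the terms with $n\ge N$ of a fixed finite family of the averaging sequences in Assumption 3.2.

## 4 Locating the Records

Call an index $j$ of an $\varepsilon$-path a *record* if $\rho_j>\rho_{j-1}$. In that case $\|z^j\|=\rho_j$.

**Lemma 4.1 (Looking Back from a Record).** Consider a sequence of $\varepsilon$-paths with $\varepsilon\to0$, each ending at a record $J$. Put $r=\rho_J$ and $N=n_J$. Suppose that
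$$\rho_0/r\to0,\qquad \frac{\beta_N}{\alpha_N}\,r^{q-p}\to\kappa\in[0,\infty].$$
If $\kappa=0$, then (N) fails. If $\kappa=\infty$, then (R) fails. If $0<\kappa<\infty$ and $\Delta>0$, then (J) fails.

*Proof.* We pass to subsequences freely. The points $\zeta^j=z^j/r$ lie in the unit ball, with $\zeta^0\to0$ and $\|\zeta^J\|=1$. By homogeneity and $\rho_j\le r$,
$$\zeta^{j+1}-\zeta^j=(\hat A_ju_j,\hat B_jv_j),\qquad u_j\in h^\varepsilon(\zeta^j),\quad v_j\in g^\varepsilon(\zeta^j),$$
where $\hat A_j=A_jr^{p-1}$ and $\hat B_j=B_jr^{q-1}$ tend to zero uniformly.

The *$x$-clock* gives step $j$ the duration $\hat A_j$, and the *$y$-clock* gives it the duration $\hat B_j$. Both put index $J$ at time $0$. We interpolate linearly, and extend the path to earlier times by the constant $\zeta^0$. Each component is uniformly Lipschitz in its own clock. On the added part the limit is the constant $0$, which solves all the inclusions because $0\in h(0)$ and $0\in g(0)$.

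*Case $0<\kappa<\infty$.* Here $r\asymp D_N$, so $N\alpha_Nr^{p-1}\to\infty$ by (2). Hence indices within bounded $x$-time of $J$ satisfy $n_j/N\to1$ and $\hat B_j/\hat A_j\to\kappa$. By Arzelà–Ascoli and Lemma A.1, the path converges in the $x$-clock to a bounded solution $\zeta$ of
$$\dot x\in h(x,y),\qquad\dot y\in\kappa\, g(x,y)$$
on $(-\infty,0]$, with $\|\zeta(0)\|=1$. Choose $c$ with $c^{q-p}=\kappa$. Then $t\mapsto c\,\zeta(c^{p-1}t)$ solves the joint system, so (J) fails.

*Case $\kappa=0$.* Let the total $y$-time of the path tend to $S\in[0,\infty]$.

If $S=0$, the $y$-component tends to zero uniformly. In the $x$-clock, the $x$-component then converges to a bounded solution of $\dot x\in h(x,0)$ with $|x(0)|=1$. So $\Lambda(0)\ne\{0\}$.

Let $S>0$, and let $\bar y$ be the limit of the $y$-component in the $y$-clock. Fix $s\in(-S,0]$, and let $j(s)$ be the last index at or before $y$-time $s$. We claim that
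$$\text{every limit point of }\zeta^{j(s)}\text{ lies in }\Lambda(\bar y(s))\times\{\bar y(s)\}. \tag{3}$$

Choose $s'\in(-S,s)$. For $\theta\in(0,1)$,
$$\sum_{n<\theta N}\beta_n\Big/\sum_{n<N}\beta_n\to\theta^{1-b}.$$
So an index with $n_j<\theta N$ is separated from $J$ by at least a fraction $1-\theta^{1-b}-o(1)$ of the total $y$-time. For a small fixed $\theta$, it follows that eventually $n_j\ge\theta N$ for all $j\ge j(s')$. On $[\theta N,N]$ the ratio $\beta_n/\alpha_n$ changes by a bounded factor. Hence $\hat B_j/\hat A_j\to0$ uniformly over $j\ge j(s')$.

Now run the $x$-clock backward from $j(s)$ for any fixed time. This uses $y$-time $o(1)$, so we do not reach $j(s')$ and the $y$-component tends to the constant $\bar y(s)$. By Lemma A.1, the $x$-component converges to a bounded solution of $\dot x\in h(x,\bar y(s))$ on $(-\infty,0]$. This proves (3).

By (3) and the closed graph of $g$, every limit point of $v_{j(s)}$ lies in $g(\Lambda(\bar y(s)),\bar y(s))$. Lemma A.1 shows that $\bar y$ is a bounded solution of the inclusion in (N). If $\bar y\not\equiv0$, then (N) fails. Otherwise (3) at $s=0$ gives a unit vector in $\Lambda(0)$, and (N) fails again.

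*Case $\kappa=\infty$.* Exchange $x$ and $y$ in the previous case, using $a<1$ in place of $b<1$. ∎

*Proof of Theorem 3.4(a) and (b).* Suppose robust stability fails. For every $k$, take a $1/k$-path stopped at the first index with $\rho_J>k\rho_0$. Lemma 4.1 applies to a subsequence, and this proves (b).

For (a), it remains to show that $\kappa=0$. This is clear if $q\le p$. Suppose $q>p$, $\Delta<0$ and $\kappa>0$. Then $r\ge cD_N$ for some $c>0$. The total times on the two clocks are $O(N\alpha_Nr^{p-1})$ and $O(N\beta_Nr^{q-1})$. Both are $O(N\tau_N)$, which tends to zero by (2). This contradicts $\|\zeta^J-\zeta^0\|\to1$. ∎

**Corollary 4.2.** Let $q>p$. There are $\varepsilon>0$ and $K\ge1$ such that every record of an $\varepsilon$-path with $\rho_j>K\rho_0$ satisfies
$$\rho_j\ge D_{n_j}/K\ \text{ if (N) holds},\qquad \rho_j\le KD_{n_j}\ \text{ if (R) holds}.$$

*Proof.* Counterexamples with $\varepsilon=1/K\to0$ would give $\kappa=0$ or $\kappa=\infty$, respectively, in Lemma 4.1. ∎

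## 5 Necessity of the Three Conditions

We prove Theorem 3.4(c). Fix $\varepsilon$ and $K$. For each failure we construct an $\varepsilon$-path with $n_j=N+j$ whose last point has norm greater than $K\rho_0$. All $o(1)$ terms refer to $N\to\infty$.

### 5.1 The Joint System

Let $\Delta>0$. Let $\zeta$ be a bounded solution of the joint system on $(-\infty,0]$ with $\zeta(0)\ne0$. Choose an integer $Q$ with $Q^{(b-a)/(q-p)}\|\zeta(0)\|>K\sup\|\zeta\|$. For $n=N+j\le QN$, set
$$z^j=D_n\,\zeta\Big(-\sum_{i=n}^{QN-1}\tau_i\Big),\qquad\rho_0=D_N\sup\|\zeta\|.$$

By (2), $D_{n+1}/D_n-1=O(1/n)=o(\tau_n)$. So $(z^{j+1}-z^j)/(D_n\tau_n)$ is within $o(1)$ of a difference quotient of $\zeta$. By Lemma A.2, its components lie in $h^{o(1)}(z^j/D_n)$ and $g^{o(1)}(z^j/D_n)$.

We have $D_n\tau_n=\alpha_nD_n^p=\beta_nD_n^q$, and $\rho_j/D_n$ stays between two positive constants. By homogeneity, this is an $\varepsilon$-path for large $N$. Its last point has norm $D_{QN}\|\zeta(0)\|>K\rho_0$.

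### 5.2 The Nested Systems

We first turn a bounded backward solution into an approximate solution with large growth. Let $F$ be a field of degree $d\in[0,1]$ such that $\dot w\in F(w)$ is not Liouville. After shifting and scaling, it has a solution on $(-\infty,0]$ with $\sup|w|\le1$ and $w(0)\ne0$. For $\delta=\varepsilon/2$ and $s\in[-S,0]$, put
$$\tilde w(t)=e^{\delta s}w(s),\qquad dt=e^{\delta(1-d)s}\,ds.$$
Then
$$\frac{d\tilde w}{dt}=e^{\delta ds}(\dot w+\delta w)\in F(\tilde w)+\delta|\tilde w|^d\,\mathbb B. \tag{4}$$
This Lipschitz curve has finite duration. It starts with norm at most $e^{-\delta S}$ and ends at $w(0)$.

For the nominal order, take $r=\log N$. Over $[N,2N]$, both clocks $\sum\alpha_nr^{p-1}$ and $\sum\beta_nr^{q-1}$ tend to infinity. The ratio of the second step to the first tends to zero uniformly. There are two possible failures.

- If $\Lambda(0)\ne\{0\}$, take $F=h(\cdot,0)$. Let $x^j$ follow $r\tilde w$ on the $x$-clock. Start $y^j$ at $0$ and take exact steps $y^{j+1}-y^j\in\beta_ng(z^j)$. The $y$-clock advances by $o(1)$, so $y^j=o(r)$.
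- If $\Lambda$ is a Lipschitz map and the inclusion in (N) is not Liouville, take $F(y)=g(\Lambda(y),y)$. Let $y^j$ follow $r\tilde w$ on the $y$-clock, and put $x^j=\Lambda(y^j)$. Then $x^{j+1}-x^j=o(\alpha_nr^p)$. Moreover $0\in h(\Lambda(y),y)$, since every point of a bounded backward solution belongs to the singleton $\Lambda(y)$.

Let $C=1$ in the first case and $C=1+\mathrm{Lip}(\Lambda)$ in the second. Put $\rho_0=Ce^{-\delta S}r$, and fix $S$ with $|w(0)|>2KCe^{-\delta S}$. The ratios $\rho_j/r$ stay between two positive constants. By (4), Lemma A.2 and homogeneity, the errors in Definition 3.3 are at most $\delta+o(1)$. So we have an $\varepsilon$-path whose last point has norm $(1+o(1))r|w(0)|>K\rho_0$.

For the reversed order, let $\Delta>0$ and take $r=D_N\log N$. Both clocks over $[N,2N]$ are at least a constant times $N\tau_N/\log N$, which tends to infinity. Now the ratio of the $x$-step to the $y$-step tends to zero. The same construction applies with $x$ and $y$ exchanged. ∎

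## 6 Stability and Divergence of the Stochastic Iterates

### 6.1 Averaging over Blocks

**Lemma 6.1.** For each $\varepsilon\in(0,1)$ there are deterministic times $n_0<n_1<\cdots$, a constant $k$, and increasing events $G_j$ with $\mathbb P(G_j)\to1$, such that the following holds on $G_j$. For every initial radius $\rho_j\ge\max\{k,r_{n_j}\}$, the points $(z_{n_i})_{i\ge j}$ form an $\varepsilon$-path, and
$$\|z_n-z_{n_i}\|\le\varepsilon\rho_i,\qquad r_n\le2\rho_i\qquad(n_i\le n\le n_{i+1},\ i\ge j).$$
The event $G_j$ is determined by the terms with $n\ge n_j$ of finitely many averaging sequences.

*Proof.* Put $\eta=\varepsilon/4$. For each $\zeta$ in the unit ball, compactness gives finitely many unit vectors $\nu$ such that the inequalities
$$\langle\nu,u\rangle\le\max_{u'\in h(\zeta)}\langle\nu,u'\rangle+3\eta \tag{5}$$
imply $u\in h(\zeta)+\varepsilon\mathbb B$. Do the same for $g$. Let $k(\zeta)$ be the largest of the corresponding integers in Assumption 3.2. Cover the unit ball by finitely many balls with centers $\zeta$ and radii $\min\{\varepsilon,1/(2k(\zeta))\}$. This leaves finitely many sequences $\xi_n$. Let $k$ be the largest $k(\zeta)$ over the centers.

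We may use one sequence $L_n$, with mean $\bar L$, for both updates. Choose $\theta>0$ with $4\theta(\bar L+1)\le\min\{\varepsilon,1/(2k)\}$. Take $n_0$ large, and let $n_{i+1}$ be the first time at which $A_i\ge\theta$. Then $A_i\le2\theta$, $n_{i+1}/n_i\to1$, and $\beta_n\le\alpha_n$ for $n\ge n_0$.

By summation by parts, the $\alpha$-weighted and $\beta$-weighted block averages of an averaging sequence converge to its mean. Also $\alpha_n\xi_n\to0$ and $\alpha_nL_n\to0$. Hence almost surely all late blocks are *good*, meaning that for both weightings:

- the average of $L_n$ is at most $\bar L+1$;
- the average of each $\xi_n$ exceeds its mean by at most $\eta$;
- the first $k$ terms of each $2L_n+|\xi_n|$ contribute at most $\eta$ to its average.

Let $G_j$ be the event that all blocks $i\ge j$ are good.

Suppose inductively that $r_{n_i}\le2\rho_i$. As long as $r_n\le2\rho_i$, step $n$ has norm at most $2\alpha_nL_n\rho_i$. The displacement within block $i$ is then at most $\min\{\varepsilon,1/(2k)\}\rho_i$. In particular, $r_n\le2\rho_i$ persists through the block.

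So $z_n/\rho_i$ stays within $1/k(\zeta)$ of a center $\zeta$ that is within $\varepsilon$ of $z_{n_i}/\rho_i$. Assumption 3.2 applies, with $r=\rho_i$, to all steps of the block except the first $k$. Therefore $u=(x_{n_{i+1}}-x_{n_i})/(A_i\rho_i^p)$ satisfies (5), and $u\in h^\varepsilon(z_{n_i}/\rho_i)$. The argument for $y$ is the same. ∎

### 6.2 Proof of Theorem 3.5

Almost surely some $G_j$ occurs. Robust stability then gives $\sup_nr_n\le2K\rho_j$.

Now assume (N) and (R). Take $\varepsilon$ and $K$ from Corollary 4.2, with $\varepsilon$ small enough that $\rho_{i+1}\le2\rho_i$ along every $\varepsilon$-path. If the iterates are unbounded, there are infinitely many records, and all late records satisfy $D_{n_i}/K\le\rho_i\le KD_{n_i}$.

The sequence $D_n$ increases. So for any late index $i$, the previous record gives $\rho_i\le KD_{n_i}$, and the next record gives $\rho_i\ge D_{n_{i+1}}/(2K)$. Finally, $\rho_i\le r_n\le2\rho_i$ on all late blocks. ∎

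### 6.3 Proof of Theorem 3.6

By Corollary 4.2, there is $C_1\ge1$ such that, for all small $\varepsilon$, every $\varepsilon$-path with $\rho_0=C_0D_{n_0}$ satisfies $\rho_j\le C_1D_{n_j}$. Put $\zeta^j=z^j/D_{n_j}$.

We claim that for some small $\varepsilon$, every such infinite path has the following property. If $\zeta^j\in\mathcal K$, then there is $j'>j$ with $\zeta^{j'}\in\mathcal K$ and $\|\zeta^i\|\ge\varepsilon$ for $j\le i\le j'$.

Suppose not, and take counterexamples with $\varepsilon\to0$. Interpolate $\zeta^j,\zeta^{j+1},\dots$, giving each step the duration $\sum\tau_n$ over its block. The change of $D_n$ contributes $o(1)$ to the slopes, because $1/n=o(\tau_n)$. Since $\rho_i\le C_1D_{n_i}$, the slopes lie in $h^{o(1)}(\zeta^i)\times g^{o(1)}(\zeta^i)$. By Lemma A.1, a subsequence converges locally uniformly to a solution of the joint system on $[0,\infty)$ that starts in $\mathcal K$. This solution reaches the interior of $\mathcal K$ at some time $t\ge1$ and is nonzero on $[0,t]$. That contradicts the choice of the counterexamples.

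Apply Lemma 6.1 with $\varepsilon/(2C_1)$, and let $E_N=G_j$ for large $N=n_j$. By the claim and induction, $\varepsilon\le\|z_{n_i}\|/D_{n_i}\le C_1$ for all $i\ge j$. Within block $i$ the iterates move by at most $\varepsilon D_{n_i}/2$, and $D_{n_{i+1}}/D_{n_i}\to1$. ∎

## 7 Applications in Reinforcement Learning

Consider linear TD with features $\phi_n=\phi(S_n)$, discount $\gamma$, main weights $x_n$ and target weights $y_n$:
$$\delta_n=R_{n+1}+\gamma\langle\phi_{n+1},y_n\rangle-\langle\phi_n,x_n\rangle,\qquad V_n=x_n-y_n. \tag{6}$$
Q-learning uses state-action features and maximizes over the next action. Write $\mathrm{clip}(u)=u/\max\{1,|u|\}$. The main update is one of the following.

| Learner | $U_n$ | Degree $p$ |
|---|---|:-:|
| Plain | $\phi_n\delta_n$ | 1 |
| Huber loss | $\phi_n\,\mathrm{clip}(\delta_n)$ | 0 |
| Gradient clipping | $\mathrm{clip}(\phi_n\delta_n)$ | 0 |
| Adam | the rule of Appendix B, applied to $\phi_n\delta_n$ | 0 |

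*Removing the target* means replacing $y_n$ by $x_n$ in $\delta_n$. *Clipping the target update* means using $V_n=\mathrm{clip}(x_n-y_n)$, which has degree $q=0$. Its field is $\mathrm{Dir}(x-y)$, where $\mathrm{Dir}(u)=\{u/|u|\}$ for $u\ne0$ and $\mathrm{Dir}(0)=\mathbb B$.

**Corollary 7.1.** Let $p<1$. Robust stability with the target rule (6) requires $\dot x\in h(x,x)$ to be Liouville. This is exactly the criterion for robust stability with the target removed. If the target update is clipped, (N) alone suffices.

*Proof.* For (6) we have $\Delta>0$ and $M(x)=\{x\}$, so Theorem 3.4(c) applies. The second statement is Theorem 3.4 with $d_2=0$ and $q=p$. The third is Theorem 3.4(a). ∎

A similar conclusion holds for TD with gradient correction, TDC($\lambda$), the main application of Mahadevan et al. (2026). Its slow field satisfies $g(0,y)=\{Ay\}$, where $A$ is the mean matrix of off-policy TD($\lambda$). If only the fast update is clipped, robust stability requires $M(0)=\{0\}$, which holds exactly when $A$ is Hurwitz. So it is lost on every problem where the correction was needed.

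The three conditions can be easy to check.

**Proposition 7.2.** Consider tabular Q-learning with $\gamma<1$ and deterministic rewards, on a finite irreducible state-action chain. With the Huber loss or Adam, and the target rule (6), the iterates are almost surely bounded.

*Proof.* If $x_i>\gamma|y|_\infty$, every TD error at the pair $i$ is negative at infinity. By Appendix B, $h_i(x,y)\subset(-\infty,0)$. The symmetric statement holds for $x_i<-\gamma|y|_\infty$. On compact subsets of these regions, $h_i$ is bounded away from zero. So for any bounded input $y(t)$, a bounded backward solution of $\dot x\in h(x,y(t))$ satisfies $\sup|x|_\infty\le\gamma\sup|y|_\infty$. Likewise, $\dot y=x(t)-y$ gives $\sup|y|_\infty\le\sup|x|_\infty$. These two inequalities yield (N), (R) and (J). ∎

In the next two theorems (N) and (R) hold, and only (J) fails. The first is on-policy, where plain linear TD is known to converge (Tsitsiklis & Van Roy, 1997).

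**Theorem 7.3 (On-Policy Divergence).** There is a finite irreducible Markov reward process, with standard Gaussian rewards, $\gamma<1$ and two features, with the following properties. Run (6) on-policy with the Huber loss or gradient clipping, any step sizes as in Assumption 3.1, and any initial weights.

1. With positive probability, $\|z_n\|\asymp n^{b-a}$. Almost surely, either the iterates are bounded or $r_n\asymp n^{b-a}$.
2. The iterates are almost surely bounded after any one of three changes: using the plain update, removing the target, or clipping the target update.

**Theorem 7.4 (Divergence with Adam).** Fix Adam's parameters as in Appendix B. There is an off-policy problem with two features, zero rewards and three transitions sampled i.i.d., with the following properties for all step sizes as in Assumption 3.1.

1. For some initial weights $x_0=y_0$, Adam with the target rule (6) has $\|z_n\|\asymp n^{b-a}$ with positive probability.
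2. After any one of the three changes above, the iterates are almost surely bounded from all initial weights.

The proofs are in Appendices C and D. In both theorems, a wider gap between the step-size exponents makes the divergence faster. The probability of divergence can be small, since the iterates must first reach the crossover radius.

## 8 Related Work

The closest work is Mahadevan et al. (2026). We use its noise condition and its running-max rescaling, which builds on Lakshminarayanan & Bhatnagar (2017). Their criterion corresponds to $p=q=1$ in Theorem 3.4(a). Vidyasagar (2026) treats two timescales by Lyapunov functions under exponential stability, and Singh et al. (2026) treat projected iterates. Set-valued SA is developed by Benaïm et al. (2005), and Ramaswamy & Bhatnagar (2017) give a Borkar–Meyn theorem for it. Theorem 3.6 is in the spirit of the result that attainable attractors are reached with positive probability (Benaïm, 1999), applied in an expanding frame.

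Deriving a bound by rescaling at a maximum and invoking a Liouville theorem is the blow-up method of Gidas & Spruck (1981). In control theory, saturation has long been known to destroy global stability (Fuller, 1969). For deterministic singularly perturbed homogeneous systems, Mendoza-Avila et al. (2020) obtain local or practical stability, in place of global stability, when the degrees differ. Our results concern vanishing step-size ratios and Markovian noise, and they determine when global stability does hold.

The mean field of Adam with constant momentum parameters is due to Dereich & Jentzen (2024). Yang et al. (2022) observe that adaptive methods can fail to keep the timescale ratio that minimax optimization needs. Stabilizing effects of target networks under linearly growing updates are studied by Zhang et al. (2021) and Lee (2026). Zhang et al. (2021) use projections to make the target move by $O(\beta_n)$ per step. The clipped target update has the same property without confining the iterates.

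## 9 Conclusion

Step sizes alone do not determine which parameter is fast, because the growth of the updates matters as well. With a clipped or Adam-trained fast learner and a linear slow learner, the classical test must be supplemented by a reversed test and a joint test. Clipping the slow update makes the classical test sufficient again.

Our necessity theorem concerns robust stability. For a particular noise process, we prove divergence only when a trap exists and can be reached. We also do not treat $b=1$, or $\Delta=0$ with $q>p$. When $\Delta=0$, the crossover radius expands at a rate comparable to the dynamics, and we expect an additional damping term in the joint system.

## References

Aubin, J.-P. and Cellina, A. *Differential Inclusions*. Springer, 1984.

Benaïm, M. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

Benaïm, M., Hofbauer, J., and Sorin, S. Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, 2005.

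Borkar, V. S. Stochastic approximation with two time scales. *Systems & Control Letters*, 1997.

Borkar, V. S. and Meyn, S. P. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM Journal on Control and Optimization*, 2000.

Dereich, S. and Jentzen, A. Convergence rates for the Adam optimizer. arXiv preprint, 2024.

Fuller, A. T. In-the-large stability of relay and saturating control systems with linear controllers. *International Journal of Control*, 1969.

Gidas, B. and Spruck, J. A priori bounds for positive solutions of nonlinear elliptic equations. *Communications in Partial Differential Equations*, 1981.

Kingma, D. P. and Ba, J. Adam: A method for stochastic optimization. *ICLR*, 2015.

Lakshminarayanan, C. and Bhatnagar, S. A stability criterion for two timescale stochastic approximation schemes. *Automatica*, 2017.

Lee, D. Target updates may stabilize linear Q-learning: Periodic and soft dynamics. arXiv:2606.02645, 2026.

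Lillicrap, T. P., et al. Continuous control with deep reinforcement learning. *ICLR*, 2016.

Liu, S., Chen, S., and Zhang, S. The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *JMLR*, 2025.

Mahadevan, V., Chen, C., Liu, S. D., and Zhang, S. Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. *ICML*, 2026. arXiv:2605.31172.

Mendoza-Avila, J., Efimov, D., Moreno, J. A., and Fridman, L. Analysis of singular perturbations for a class of interconnected homogeneous systems: Input-to-state stability approach. *IFAC World Congress*, 2020.

Mnih, V., et al. Human-level control through deep reinforcement learning. *Nature*, 2015.

Ramaswamy, A. and Bhatnagar, S. A generalization of the Borkar–Meyn theorem for stochastic recursive inclusions. *Mathematics of Operations Research*, 2017.

Singh, R., Borkar, V. S., and Moulines, E. Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791, 2026.

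Tsitsiklis, J. N. and Van Roy, B. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.

Vidyasagar, M. Convergence of two time-scale stochastic approximation: A martingale approach. arXiv:2603.14481, 2026.

Yang, J., Li, X., and He, N. Nest your adaptive algorithm for parameter-agnostic nonconvex minimax optimization. *NeurIPS*, 2022.

Zhang, S., Yao, H., and Whiteson, S. Breaking the deadly triad with a target network. *ICML*, 2021.

## A Mathematical Background

Both facts below are standard (Aubin & Cellina, 1984).

**Lemma A.1.** Let uniformly Lipschitz curves $w_k$ converge locally uniformly to $w$. Suppose that for almost every $t$, all limit points of $\dot w_k(t)$ lie in a closed convex set $C(t)$. Then $\dot w(t)\in C(t)$ almost everywhere.

*Proof.* On bounded intervals, $\dot w_k\to\dot w$ weakly in $L^2$. By Mazur's lemma, convex combinations of tails converge to $\dot w$ almost everywhere. Their distance to $C(t)$ tends to zero. ∎

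**Lemma A.2.** Given a field $F$, a compact set and $\varepsilon>0$, there is $\delta>0$ such that $\overline{\mathrm{co}}\,F^\delta(w)\subset F^\varepsilon(w)$ for all $w$ in that set.

*Proof.* Each $w$ has a $\delta_w\le\varepsilon$ with $F^{2\delta_w}(w)\subset F(w)+\varepsilon\mathbb B$, and the right side is closed and convex. Cover the compact set by finitely many balls of radii $\delta_w$, and take the smallest radius. ∎

## B Verifying Assumption 3.2

The parts of the assumption concerning $U_n$ and $V_n$ can be checked separately.

**Lemma B.1 (Updates without Memory).** Let $U_n=H(z_n,W_{n+1})$, where $H$ is measurable, continuous in $z$, and satisfies $|H(z,w)|\le L(w)(1+\|z\|)^p$. Suppose $L$ has a finite stationary mean, and $f(W_{n+1})$ averages to its stationary mean whenever $|f|$ is at most a multiple of $L$. Then Assumption 3.2 holds with $h$ defined by
$$\max_{u\in h(\zeta)}\langle\nu,u\rangle=\mathbb E\Big[\limsup_{r\to\infty,\ \zeta'\to\zeta}r^{-p}\langle\nu,H(r\zeta',W)\rangle\Big],$$
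where $W$ has the stationary law and $h(0)$ is enlarged to contain $0$.

*Proof.* The right side is finite and sublinear in $\nu$, so it is the support function of a nonempty compact convex set. It is homogeneous of degree $p$ in $\zeta$, and upper semicontinuous by Fatou's lemma. So $h$ is a field. Part 1 holds with $L_n=2L(W_{n+1})$. For part 2, let $f_k(w)$ be the supremum of $r^{-p}\langle\nu,H(r\zeta',w)\rangle$ over $r\ge k$ and $\|\zeta'-\zeta\|\le1/k$. By dominated convergence, $\xi_n=f_k(W_{n+1})$ works for large $k$. ∎

Adam (Kingma & Ba, 2015), written without bias correction, applies the following rule coordinatewise to $H_n=H(z_n,W_{n+1})$:
$$m_n=\omega_1m_{n-1}+(1-\omega_1)H_n,\qquad v_n=\omega_2v_{n-1}+(1-\omega_2)H_n^2,\qquad U_n=\frac{m_n}{\sqrt{v_n}+\epsilon_0}.$$
Here $m_{-1}=v_{-1}=0$, $\epsilon_0>0$ and $0\le\omega_1<\sqrt{\omega_2}<1$. By Cauchy–Schwarz, $|m_n|\le C_A\sqrt{v_n}$ in each coordinate, with $C_A$ depending only on $\omega_1$ and $\omega_2$.

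**Lemma B.2 (Adam).** Let $\{W_n\}$ be finite and irreducible. Let $H=H_\infty+O(1)$, where $H_\infty$ is continuous and homogeneous of degree one in $z$. For a two-sided stationary copy of the chain, put
$$P_i(\zeta)=(1-\omega_1)\sum_{l\ge0}\omega_1^lH^i_\infty(\zeta,W_{-l}),\qquad Q_i(\zeta)=(1-\omega_2)\sum_{l\ge0}\omega_2^lH^i_\infty(\zeta,W_{-l})^2.$$
Then Assumption 3.2 holds with $p=0$ and $h=\prod_ih_i$, where
$$h_i(\zeta)=\begin{cases}[-C_A,C_A]&\text{if }H^i_\infty(\zeta,\cdot)\equiv0,\\ \big\{\mathbb E\big[P_i(\zeta)/\sqrt{Q_i(\zeta)}\big]\big\}&\text{otherwise.}\end{cases}$$

*Proof.* The second case holds on an open set. There $Q_i>0$ a.s. by irreducibility, and the ratio is bounded by $C_A$. So $h_i$ is continuous on that set, and $h$ is a field of degree zero. Part 1 holds with a constant $L_n$.

Under the conditions of part 2, $m_n/r$ and $v_n/r^2$ are within a deterministic $\eta_k\to0$ of the first $k+1$ terms of the two series, evaluated at $W_{n+1},\dots,W_{n-k+1}$. This uses continuity for the recent terms, and $\|z_i\|\le r_n\le2r$ for the older terms. Also $\epsilon_0/r\le\epsilon_0/k$.

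Let $f_k$ be the supremum of $\langle\nu,U\rangle$ over outputs $U\in[-C_A,C_A]^{d_1}$ compatible with these bounds. It is a bounded function of $k+1$ consecutive states. As $k\to\infty$, every coordinate with $Q_i>0$ of every compatible output tends to $P_i/\sqrt{Q_i}$. Fatou's lemma gives $\limsup_k\mathbb Ef_k\le\max_{u\in h(\zeta)}\langle\nu,u\rangle$. ∎

## C Proof of Theorem 7.3

### C.1 The Markov Reward Process

Identify $\mathbb R^2$ with $\mathbb C$. For a small $\sigma>0$, fixed in C.3, put
$$\mu=1+\sigma ie^{i\vartheta},\qquad\vartheta=\arcsin(2\sigma^2).$$
Then $0<\operatorname{Re}\mu<1<|\mu|\le1+\sigma^2/2$. Choose $\gamma<1$ with $|\mu|/\gamma<1+\sigma^2$.

The states are the pairs $(k,j)$, with $0\le k\le k_*$ and $j\in\mathbb Z_m$, and one further state $\dagger$. The chain moves from $(k,j)$ to $(k+1,j)$ for $k<k_*$, from $(k_*,j)$ to $\dagger$, and from $\dagger$ to $(0,j)$ with $j$ uniform. Rewards are independent standard Gaussians. The features are
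$$\phi(k,j)=(\bar\mu/\gamma)^ke^{2\pi ij/m},\qquad\phi(\dagger)=0.$$
So $\delta_n=R_{n+1}+\langle\phi_n,\mu y_n-x_n\rangle$ on levels $k<k_*$, and $\delta_n=R_{n+1}-\langle\phi_n,x_n\rangle$ on level $k_*$.

The episodes are i.i.d. and have fixed length. Hence every square-integrable function of a transition and its reward gives an averaging sequence, and Lemma B.1 applies.

At infinity, the update on level $k$ is $\chi_k\phi/|\phi|$ times the sign of the TD error, where the sign of $0$ is $[-1,1]$. Here $\chi_k=(|\mu|/\gamma)^k$ for the Huber loss, and $\chi_k=1$ for gradient clipping. The ratio $\chi_{k_*}/\sum_{k<k_*}\chi_k$ tends to $|\mu|/\gamma-1$ or to $0$, respectively. Fix $k_*$ so that it is below $\sigma^2$ in both cases.

The average of $u\operatorname{sign}\langle u,e\rangle$ over $m$ equally spaced unit vectors $u$ lies within $O(1/m)$ of $\frac2\pi\mathrm{Dir}(e)$, uniformly in $e$. For $e\neq0$ this is a Riemann sum estimate, and for $e=0$ it is the same estimate for the support function. Take $m$ to be a large multiple of $4$. Then, for some $c>0$, Assumption 3.2 holds with
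$$h(x,y)=c\big(\mathrm{Dir}(\mu y-x)+\sigma^2\mathbb B\big),\qquad g(x,y)=\{x-y\}.$$

### C.2 The Nested Systems

For frozen $y$, the quantity $|\mu y-x|$ decreases at rate at least $c(1-\sigma^2)$ while it is nonzero. So $\Lambda(y)=\{\mu y\}$. The reduced equation is $\dot y=(\mu-1)y$, and (N) holds because $\operatorname{Re}\mu<1$.

Next, $M(x)=\{x\}$. Along $\dot x\in h(x,x)$, while $x\ne0$,
$$\frac{d|x|}{dt}\le c(-\sin\vartheta+\sigma^2)=-c\sigma^2.$$
So (R) holds, and Theorem 3.5 gives the almost sure alternative in part 1.

Part 2 follows from Theorems 3.4(a) and 3.5, since each change satisfies (N) with $q=p$.

- With the target removed, use the last display.
- With the target update clipped, the reduced inclusion is $\dot y\in\mathrm{Dir}((\mu-1)y)$. Along it, $|y|$ decreases at rate $\sin\vartheta$.
- With the plain update, the fast field is $c_1(\mu y-x)-c_2x$ for some $c_1,c_2>0$. The reduced equation is $\dot y=(t\mu-1)y$, with $t=c_1/(c_1+c_2)<1$.

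### C.3 A Trap

Dividing $z$ by $c$, we may take $c=1$. Put $\ell=x-y$ and $s=(\mu-1)y$. The joint system becomes
$$\dot s=\sigma ie^{i\vartheta}\ell,\qquad\dot\ell\in\mathrm{Dir}(s-\ell)-\ell+\sigma^2\mathbb B.$$
We show that $\mathcal K=\{|\ell|\le2,\ |s|\ge5\}$ is a trap when $\sigma$ is small. All constants in $O(\cdot)$ are absolute.

Start in $\mathcal K$. Then $|\ell(t)|<2$ for $t>0$. Write $s=\varrho e^{i\psi}$ and $\ell=(w_1+iw_2)e^{i\psi}$, and let $E=|s-\ell|$. While $\varrho\ge4$, we have $E\ge2$ and
$$\dot\varrho=-\sigma(w_2\cos\vartheta+w_1\sin\vartheta),\qquad \varrho\dot\psi=\sigma(w_1\cos\vartheta-w_2\sin\vartheta),$$
$$\dot w_1=\frac{\varrho-w_1}{E}-w_1+\dot\psi w_2+O(\sigma^2),\qquad \dot w_2=-\Big(1+\frac1E\Big)w_2-\dot\psi w_1+O(\sigma^2).$$
Since $|\dot\psi|\le\sigma/2$, the last equation gives $|w_2(t)|\le2e^{-t}+O(\sigma)$. Therefore
$$|\varrho(t)-\varrho(0)|=O(\sigma+\sigma^2t). \tag{7}$$
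Let $T=\sigma^{-3/2}$. By (7), $\varrho$ changes by $O(\sigma^{1/2})$ on $[0,T]$, so $\varrho\ge4$ persists. If $\varrho(0)\ge6$, then $\varrho(T)>5$, as required.

Otherwise $\varrho\le7$ on $[0,T]$. Since $(\varrho-w_1)/E=1+O(|w_2|)$, we get $w_1=1+O(\sigma+(1+t)e^{-t})$. So for $t\ge t_0:=\sigma^{-1/2}$ we have $\dot\psi w_1=\sigma/\varrho+O(\sigma^2)$, and
$$\dot w_2\le-(1+1/E)w_2-\sigma/8.$$
The coefficient $1+1/E$ lies in $[1,3/2]$, and $w_2(t_0)=O(\sigma)$. Hence $w_2\le-\sigma/13$ and $\dot\varrho\ge\sigma^2/14$ on $[2t_0,T]$. Using (7) on $[0,2t_0]$, we obtain
$$\varrho(T)-\varrho(0)\ge\sigma^{1/2}/14-O(\sigma)>0.$$
So $\mathcal K$ is a trap. Back in the original coordinates, its interior contains a point of the form $(x_*,x_*)$.

### C.4 Reaching the Trap

Fix the initial state and weights, put $C_0=|x_*|+1$, and take a large $N$ from Theorem 3.6. Prescribe the states up to time $N$ so that episodes start alternately with the features $1$ and $i$.

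By choosing the rewards, we can make $U_n$ zero at any step. On level $0$ we can make it any multiple of $\phi_n$ with coefficient in $[-1,1]$. Hold $x$ fixed until $\beta_n\le1$. After that, the distance that each coordinate of $x$ can travel by time $N/2$ is of order $N^{1-a}$, which is much larger than $D_N\asymp N^{b-a}$.

Move both coordinates monotonically to $D_Nx_*$, and hold $x$ there from time $N/2$ to time $N$. Since $\sum_{N/2\le n<N}\beta_n\to\infty$, we get $y_N=D_N(x_*+o(1))$. Thus $z_N/D_N$ is in the interior of $\mathcal K$, and $r_N<C_0D_N$. By continuity, the same holds on an open set of reward sequences. This event has positive probability.

Given the past, the probability of $E_N$ depends only on $S_N$. Each possible value of $S_N$ has probability at least $1/m$. So this conditional probability is at least $1-m\,\mathbb P(E_N^c)$, which is positive for large $N$. Theorem 3.6 completes the proof. ∎

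## D Proof of Theorem 7.4

Identify $\mathbb R^2$ with $\mathbb C$, and let $\sigma>0$ be small. Sample uniformly from three transitions with zero reward. Their pairs of current and next features are
$$\big(e_1,\,-e_2/(\gamma\sigma)\big),\qquad\big(e_2,\,e_1/(\gamma\sigma)\big),\qquad(0,0),$$
where $e_1,e_2$ is the standard basis. The first two TD errors are the coordinates of $iy/\sigma-x$.

By Lemma B.2, $h(x,y)=c\,\mathrm{Sgn}(iy-\sigma x)$. Here $\mathrm{Sgn}$ is the coordinatewise sign, with value $[-C,C]$ at zero. The constants $c>0$ and $C\ge1$ do not depend on $\sigma$. We again normalize $c=1$.

**The nested systems.** We have $\Lambda(y)=\{iy/\sigma\}$, so the reduced equation is $\dot y=(i/\sigma-1)y$ and (N) holds. The plain update has the same $\Lambda$, and clipping the target update only normalizes the speed. So (N) holds after either change.

For (R), let $\dot x=u\in\mathrm{Sgn}(f)$ with $f=(i-\sigma)x$, and take $\sigma<1/C$. When $f_1=0\ne f_2$, we have $|\dot f_1|=|u_2+\sigma u_1|>0$, so such times form a null set. The same holds with the coordinates exchanged. Hence, almost everywhere on $\{f\ne0\}$,
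$$\frac{d}{dt}|f|_1=\langle u,(i-\sigma)u\rangle=-2\sigma.$$
This proves (R), and with it stability when the target is removed. Part 2 follows.

**A trap.** Put $\ell=x-y$ and $C'=C+1$. Choose $t_0$ with $(C'+1)e^{-t_0}<1/2$, and let
$$Y=4C'(t_0+3),\qquad\mathcal K=\{|\ell|_\infty\le C',\ |y|_1\ge Y\}.$$
The joint system gives $\dot y=\ell$ and $\dot\ell=\dot x-\ell$. From $\mathcal K$ we therefore have $|\ell|_\infty<C'$ for $t>0$, and $|\dot y|_1\le2C'$. Starting points with $|y|_1>Y+2C'$ meet the definition of a trap at $t=1$. The remaining starting points form a compact set.

First let $\sigma=0$, so that $\dot x_1\in-\mathrm{Sgn}(y_2)$ and $\dot x_2\in\mathrm{Sgn}(y_1)$. The quantity
$$\Phi=x_1\operatorname{sign}y_1+x_2\operatorname{sign}y_2$$
is constant while $y$ stays in an open quadrant, and it differs from $|y|_1$ by at most $2C'$.

Suppose $y_1=0$ at a time $t\ge t_0$, with $|y|_1\ge Y/2$. Then $y_2$ has kept its sign for the last $t_0$ time units, so $|\ell_1|>1/2$. The crossing is therefore transversal. Since $x_1=\ell_1=\dot y_1$ at that moment, $\Phi$ jumps up by $2|\ell_1|>1$. The same holds at zeros of $y_2$. Consequently,
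$$|y(t)|_1\ge|y(0)|_1-2C'(t_0+2)+\#\{\text{crossings in }(t_0,t)\},$$
and $|y|_1>Y/2$ persists.

The crossings never stop. Within one quadrant, $\ell$ tends to the constant $\dot x$, which drives one coordinate of $y$ to zero. So every solution from $\mathcal K$ stays nonzero and eventually lies in the interior of $\mathcal K$.

Suppose $\mathcal K$ failed to be a trap along a sequence $\sigma\to0$. The offending solutions start in a compact set. By Lemma A.1, a subsequence converges locally uniformly to a solution for $\sigma=0$, which contradicts the previous paragraph. So $\mathcal K$ is a trap for all small $\sigma$.

**Reaching the trap.** Choose $(x_*,x_*)\in\mathcal K$, put $C_0=|x_*|+1$, and take a large $N$ from Theorem 3.6. Start at $x_0=y_0=D_Nx_*$. With probability $3^{-N}$, the first $N$ samples are all the third transition, and nothing moves.

The event $E_N$ depends on these samples only through the last $k$ of them, for a fixed $k$. Its conditional probability is therefore at least $1-3^k\,\mathbb P(E_N^c)$, which is positive for large $N$. Theorem 3.6 gives part 1. ∎
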